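# The Sharp Batch–Momentum Trade-off in the Implicit Bias of Mini-batch Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Signum and Muon take normalized steepest descent steps along a momentum average of mini-batch gradients. We study their margin on separable multi-class data under random reshuffling, with $m$ mini-batches per epoch. For a fixed momentum $\beta$, Li, Tang and Zou (2026) bounded the limiting margin gap by $\mathcal O((1-\beta)m^3)$, with a rate that deteriorates as $\beta\to1$, and used variance reduction to close the gap. We prove a bound for every norm and for time-varying momentum. It reduces the gap to $\mathcal O((1-\beta)(m-1))$ and removes the factor $1/(1-\beta)$ from the discretization error. If $1-\beta_t$ is a suitable multiple of the step size, the algorithm reaches the exact maximum margin at every batch size, without variance reduction. Its gap after $T$ epochs is then $\mathcal O(\log T/\sqrt T)$, uniformly in the batch size. We also show that the order $(1-\beta)m$ is optimal for both Signum and Muon, and that on one fixed dataset Muon misses the maximum margin for every constant momentum close to one. Together, these results determine which power-law schedules preserve the full-batch margin.

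## 1 Introduction

Several optimizers for large models average their stochastic gradients and then move along the steepest direction for a chosen norm. The entry-wise max-norm gives Signum [BWAA18], the spectral norm gives Muon [J+24], and the Frobenius norm gives normalized SGD with momentum [CM20].

On separable data many classifiers drive the loss to zero, and the implicit bias of the optimizer decides among them. With full gradients, these methods maximize the margin in their own norm at rate $\mathcal O(\log t/\sqrt t)$ [FST25].

Mini-batches change the picture. Li, Tang and Zou [LTZ26, Theorem 4.4] considered random reshuffling with $m$ mini-batches per epoch, features of $\ell_1$-norm at most $R$, and maximum margin $\gamma$. For step sizes $\eta_t$ and fixed momentum $\beta$, they guaranteed the limiting margin

$$\gamma-2(1-\beta)m(m^2-1)R \tag{1}$$

when this is positive. Their finite-time error contains the term $\frac{m}{1-\beta}\sum_s\eta_s^2/\sum_s\eta_s$. Raising $\beta$ thus improves their limit and worsens their rate. To reach $\gamma$ itself, they add a full gradient computation to each epoch.

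In this paper we determine which of these costs are real. Our contributions are the following.

- **A stronger margin bound.** Theorem 4.1 covers every norm and time-varying momentum. For fixed $\beta$ it replaces (1) by $\gamma-12(1-\beta)(m-1)R$, and the coefficient $m/(1-\beta)$ by $m$.
- **The exact margin without variance reduction.** One increasing momentum schedule gives a gap of $\mathcal O(\log T/\sqrt T)$ after $T$ epochs, for every norm and batch size (Theorem 4.3).
- **Matching lower bounds.** A gap of order $(1-\beta)m$ occurs for Signum and for Muon (Theorem 4.4). Momentum can also be too large, and the threshold is exactly $1-\beta_t=\gamma\eta_t$ (Proposition 4.5).

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_c$ for standard basis vectors, and $x[j]$ for coordinates. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^{k\times d}$, and $\|\cdot\|_*$ is its dual for the trace inner product. Inequalities between vectors are coordinate-wise.

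## 2 Related Work

**Implicit Bias of Steepest Descent.** Gradient descent selects the Euclidean max-margin direction [S+18], and steepest descent maximizes the margin of its own norm [GLSS18]. Rates for full-batch Adam appear in [ZZC24], and rates for normalized steepest descent with momentum in [FST25]. We use the gradient proxy of these two papers and the smoothed margin of [JT21]. For homogeneous networks, see [GV26a].

**Stochasticity in Margin Maximization.** The closest work is [LTZ26], whose setting we adopt. Earlier, Baek, Song and Yun [BSY25] established the $\ell_\infty$ bias of Signum with a fixed cyclic order and momentum close to one. Huang, Pu and Johansson [HPJ26] study a different question, the iteration complexity of Muon under shuffling, and obtain $\mathcal O(\epsilon^{-3})$.

**Analyses of Momentum.** Taking momentum close to one to control normalized updates is standard [CM20]. A schedule with $1-\beta_t$ of order $\eta_t$ is used for full-batch mirror descent in [YHWL26]. Our proof builds on two earlier ideas. The first is the Lyapunov function of Chen et al. [CLLL24, CLL25], which adds a convex function of the buffer to the loss. The second is the analysis of the perturbed leader by Kalai and Vempala [KV05], which telescopes after replacing one perturbation by another with the same law. The link between momentum and leader algorithms is developed in [AZKD24]. Our addition is a potential that measures the buffer relative to $\gamma$ and averages over a resampled order of the preceding epoch. In Proposition 4.5 early gradients dominate a moving average forever; a similar effect was found for Adam's second moment in [GV26b].

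## 3 Preliminaries

**Problem Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$. Let $\mathcal J=\{(i,c):c\ne y_i\}$ and $Z_{(i,c)}=(e_{y_i}-e_c)x_i^\top$. The margin, the normalized margin and the maximum margin are

$$\mu(W)=\min_{\alpha\in\mathcal J}\langle Z_\alpha,W\rangle,\qquad \bar\mu(W)=\frac{\mu(W)}{\|W\|},\qquad \gamma=\max_{\|W\|\le1}\mu(W).$$

All results hold for both the cross-entropy loss and the exponential loss, given respectively by

$$\ell_i(W)=\log\Big(1+\sum_{c\ne y_i}e^{-\langle Z_{(i,c)},W\rangle}\Big),\qquad \ell_i(W)=\sum_{c\ne y_i}e^{-\langle Z_{(i,c)},W\rangle}.$$

### 3.1 Optimization Algorithms

**Mini-batch Sampling.** Let $n=mb$. Epoch $r\ge0$ splits $[n]$ into an ordered list of mini-batches $I_{rm},\dots,I_{rm+m-1}$ of size $b$. Under random reshuffling these lists are independent and uniform. Sections 4.1 and 4.2 only require them to be i.i.d., so those results also cover a fixed cyclic order.

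**Steepest Descent with Momentum.** Starting from $W_0$ and $M_{-1}=0$, the algorithm computes

$$M_t=\beta_tM_{t-1}+\frac{1-\beta_t}{b}\sum_{i\in I_t}\nabla\ell_i(W_t),\qquad \Delta_t\in\arg\max_{\|\Delta\|\le1}\langle M_t,\Delta\rangle,\qquad W_{t+1}=W_t-\eta_t\Delta_t.$$

Ties are broken by any function of the history. Signum uses the max-norm and $\Delta_t=\operatorname{sign}(M_t)$. Muon uses the spectral norm and $\Delta_t=UV^\top$, where $U\Sigma V^\top$ is the compact singular value decomposition of $M_t$. We write

$$\varepsilon_t=1-\beta_t,\qquad S_t=\sum_{s<t}\eta_s.$$

**Assumptions.**

**Assumption 3.1.** The data are separable, that is, $\gamma>0$.

**Assumption 3.2.** $\|Z_\alpha\|_*\le B$ for every $\alpha\in\mathcal J$.

This implies $\gamma\le B$. For entry-wise and Schatten norms with $\|x_i\|_1\le R$, one may take $B=2R$.

**Assumption 3.3.** The schedules $\eta_t>0$ and $\beta_t\in[0,1)$ are deterministic. The sequences $\varepsilon_t$ and $\eta_t/\varepsilon_t$ are nonincreasing, and $t\eta_t$ is nondecreasing.

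This includes the setting of [LTZ26], namely fixed $\beta$ and $\eta_t=c\max\{t,1\}^{-a}$ with $a\in(0,1]$. It implies that $\eta_t$ is nonincreasing, that $S_t\to\infty$, and that

$$1\le\frac{\varepsilon_s}{\varepsilon_t}\le\frac{\eta_s}{\eta_t}\le\frac ts\qquad(1\le s\le t). \tag{2}$$

## 4 Main Results

### 4.1 Implicit Bias with Momentum

In this subsection we state the general bound and specialize it to fixed momentum. The proofs are in Appendix B. For $t\ge1$, define the effective margin

$$\rho_t=\min\Big\{\gamma,\frac{\varepsilon_t}{\eta_t}\Big\}-6B(m-1)\varepsilon_t-25Bm\Big(B\eta_t+\frac1t\Big).$$

It is nondecreasing in $t$, and we call its limit $\rho_\infty$.

**Theorem 4.1 (Margin Convergence with Momentum).** *Suppose Assumptions 3.1–3.3 hold. Let $t_0$ be a positive multiple of $m$ with $\rho_{t_0}\ge0$, and let $\delta\in(0,1)$. Put $\Gamma=B(\|W_0\|+S_{t_0})$ and*

$$K=\begin{cases}n\big(\log(k/\delta)+3\Gamma+1\big)&\text{(cross-entropy)},\\ \log(nk/\delta)+3\Gamma+1&\text{(exponential)},\end{cases}\qquad X_t=K+\sum_{s=t_0}^{t-1}\eta_s(\gamma-\rho_s).$$

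*With probability at least $1-\delta$, for all $t\ge t_0$,*

$$\mu(W_t)\ge\gamma(\|W_0\|+S_t)-X_t, \tag{3}$$

*and hence $\gamma-\bar\mu(W_t)\le X_t/S_t$ whenever $X_t<\gamma S_t$. If $\rho_\infty>0$, then almost surely*

$$\liminf_{t\to\infty}\frac{\mu(W_t)}{S_t}\ge\rho_\infty,\qquad\liminf_{t\to\infty}\bar\mu(W_t)\ge\rho_\infty. \tag{4}$$

The three terms of $\rho_t$ account for the memory of the buffer, the mini-batch noise and the discretization. The first equals $\gamma$ as soon as $\varepsilon_t\ge\gamma\eta_t$, so in that range long memory costs nothing.

**Corollary 4.2 (Fixed Momentum).** *Suppose Assumptions 3.1 and 3.2 hold. Let $\beta_t=\beta$ and $\eta_t=c\max\{t,1\}^{-a}$ with $a\in(0,1]$, and assume $\rho:=\gamma-6B(m-1)(1-\beta)>0$. Put*

$$\Xi=m+\sqrt{\frac m{1-\beta}},\qquad C_a=n\,\Xi^{1/a-1}+(1-\beta)^{1-1/a}.$$

*With probability at least $1-\delta$, for all sufficiently large $t$,*

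$$\rho-\bar\mu(W_t)\le C\cdot\begin{cases}(C_a+mt^{1-2a})/t^{1-a}&\text{if }a<1/2,\\ (C_a+m\log t)/\sqrt t&\text{if }a=1/2,\\ C_a/t^{1-a}&\text{if }1/2<a<1,\\ n\log\Xi/\log t&\text{if }a=1,\end{cases}$$

*where $C$ depends only on $a,c,B,\rho,k,\|W_0\|$ and $\delta$.*

With $B=2R$, the gap $\gamma-\rho$ is the gap in (1) divided by $m(m+1)/6$. It is equal for $m=2$ and smaller for all $m\ge3$. At batch size one, it now suffices that $1-\beta$ be of order $\gamma/(nR)$, instead of $\gamma/(n^3R)$. The rates of [LTZ26] have $n(m/(1-\beta))^{1/a-1}$ in place of $C_a$, and $m/(1-\beta)$ in place of $m$. In our rates, $\beta$ affects only the constant term of the numerator.

### 4.2 Exact Implicit Bias without Variance Reduction

We now let the momentum increase to one. The proof is in Appendix C.

**Theorem 4.3 (Exact Margin Convergence at Every Batch Size).** *Suppose Assumptions 3.1 and 3.2 hold.*

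*(i) If Assumption 3.3 holds, $\beta_t\to1$ and $\lim_t(1-\beta_t)/\eta_t\ge\gamma$, then $\bar\mu(W_t)\to\gamma$ almost surely.*

*(ii) Take $W_0=0$ and $1-\beta_t=B\eta_t=1/\sqrt{m(t+m)}$, and write $T=t/m$. With probability at least $1-\delta$,*

$$\gamma-\bar\mu(W_t)\le CB\,\frac{K'+\log T}{\sqrt T}$$

*for every $t\ge m$ at which the right side is less than $\gamma$. Here $C$ is an absolute constant, $K'=n(\log(k/\delta)+B/\gamma)$ for cross-entropy, and $K'=\log(nk/\delta)+B/\gamma$ for the exponential loss.*

The schedule in (ii) needs neither $\gamma$ nor the horizon. Measured in epochs, the bound does not depend on the batch size, and it has the same order in $T$ as the full-batch bound of [FST25].

The variance-reduced method of [LTZ26, Theorem 4.7] also reaches $\gamma$. For step sizes of order $t^{-1/2}$, its bound multiplies $\sum_s\eta_s^2$ by at least $m^{5/2}$. Our coefficient is of order $m$, and no full gradient is computed.

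Improving $m^3$ to $m$ would not by itself give (ii). Comparing the buffer with the current gradient produces an error of order $\eta/\varepsilon$, and balancing $\varepsilon+\eta/\varepsilon+1/(t\eta)$ gives only $t^{-1/3}$. Our proof avoids that comparison.

### 4.3 Lower Bounds

This subsection shows that both momentum-dependent terms of $\rho_t$ are necessary. Sampling is by random reshuffling. All examples have $W_0=0$ and $\|x_i\|_1\le3$, and every class is represented. The proofs are in Appendix D.

**Theorem 4.4 (Margin Gap under Fixed Momentum).** *Let $m\ge2$, $b\ge1$ and $\beta_t=\beta\in(0,1)$, and put $\theta=\min\{1,m(1-\beta)\}$. Suppose Assumption 3.3 holds and $\eta_t\to0$.*

*(i) For every $\gamma\in(0,2]$ there is a dataset with max-norm margin $\gamma$ on which Signum satisfies, almost surely,*

$$\limsup_t\bar\mu(W_t)\le\gamma-\frac{\min\{\theta,\gamma\}}{120}.$$

*(ii) For every $n\ge3$ and $\gamma\in(0,10^{-2}]$ there is a dataset with spectral margin $\gamma$, depending only on $n$ and $\gamma$, with the following property. Whenever $\theta\le10^{-5}\gamma$, Muon satisfies, almost surely,*

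$$\limsup_t\bar\mu(W_t)\le\gamma-\frac{\theta^2}{14000\,\gamma}.$$

Part (i) matches the gap of Corollary 4.2 up to an absolute constant. For small $\theta$, taking $\gamma=10^5\theta$ in (ii) does the same for Muon. Keeping $\gamma$ fixed in (ii) gives a single dataset on which Muon fails for every constant momentum close to one.

**Proposition 4.5 (Failure under Excessive Momentum).** *Let $\eta_t\to0$, $S_t\to\infty$ and $\beta_t\in(0,1)$. Suppose $\limsup_t(1-\beta_t)/\eta_t<\mu_0<\gamma\le2$. For every $m\ge1$ and all sufficiently large $b$, there is a dataset with max-norm margin $\gamma$ on which Signum has $\bar\mu(W_t)=\mu_0$ for all $t\ge1$ and every order of the data.*

**Corollary 4.6 (Power-law Schedules).** *Fix $m\ge2$ and $\gamma\in(0,2]$. Let $\eta_t=c(t+1)^{-a}$ and $1-\beta_t=c'(t+1)^{-a'}$, with $c>0$, $c'\in(0,1)$, $a\in(0,1]$ and $a'\ge0$. Then $\bar\mu(W_t)\to\gamma$ almost surely for every norm, every $b$ and every dataset of $mb$ points with maximum margin $\gamma$ if and only if*

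$$0<a'<a,\qquad\text{or}\qquad a'=a\ \text{ and }\ c'\ge\gamma c.$$

## 5 Conclusions and Limitations

For fixed momentum, the worst-case cost of mini-batching is of order $(1-\beta)(m-1)$. Increasing the momentum removes this cost, provided $1-\beta_t$ stays above $\gamma\eta_t$. A single schedule then recovers the full-batch margin, and the known full-batch rate per epoch, in every norm.

**Limitations.** Our finite-time bounds hold with high probability, whereas those of [LTZ26] hold for every order of the data. We give no guarantee when $\rho_\infty\le0$, and we do not prove that the rate $T^{-1/2}$ is optimal. The lower bounds are worst-case statements for two norms, and their constants are not optimized. The paper is theoretical, and treats linear models with exact steepest descent directions.

## References

- [AZKD24] K. Ahn, Z. Zhang, Y. Kook, Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. arXiv:2402.01567.
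- [BSY25] B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. arXiv:2510.26303.
- [BWAA18] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: compressed optimisation for non-convex problems. ICML 2018.
- [CLL25] L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054.
- [CLLL24] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. ICLR 2024.
- [CM20] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.
- [FST25] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664.
- [GLSS18] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML 2018.
- [GV26a] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
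- [GV26b] E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.
- [HPJ26] K. Huang, S. Pu, K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124.
- [J+24] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.
- [JT21] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT 2021.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71, 2005.
- [LTZ26] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
- [S+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
- [YHWL26] Y. Yang, G. Huang, X. Wu, S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387.
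- [ZZC24] C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. arXiv:2406.10650.

## Appendix A. Technical Lemmas

For $q\in\mathbb R^{\mathcal J}$, write $Zq=\sum_\alpha q[\alpha]Z_\alpha$. For $A\subseteq[n]$, the vector $q|_A$ keeps the coordinates $(i,c)$ with $i\in A$ and sets the others to zero.

### A.1 Lemmas for Loss and Proxy Function

Let $F=\sum_i\ell_i$. We have $-\nabla\ell_i(W)=\sum_{c\ne y_i}p_{(i,c)}(W)Z_{(i,c)}$, with $p$ as in the table below. The table also defines $h$, $\Psi$ and $N$.

| Loss | $p_{(i,c)}(W)$ | $h(x)$ | $\Psi(x)$ | $N$ |
|---|---|---|---|---|
| Cross-entropy | $e^{-\langle Z_{(i,c)},W\rangle-\ell_i(W)}$ | $1-e^{-x}$ | $\log(e^x-1)$ | $n$ |
| Exponential | $e^{-\langle Z_{(i,c)},W\rangle}$ | $x$ | $\log x$ | $1$ |

In both cases $\Psi'=1/h$, so $\Psi$ is increasing and concave on $(0,\infty)$. Also $h(x+y)\le h(x)+y$ for $x,y\ge0$. The proxy function is $G(W)=\|p(W)\|_1$.

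**Lemma A.1.** *For all $W,W'$ and $\alpha\in\mathcal J$:*

1. $|\log p_\alpha(W')-\log p_\alpha(W)|\le2B\|W'-W\|$.
2. $h(F(W))\le G(W)\le Nh(F(W))$.
3. $\mu(W)\ge-\Psi(F(W))$.

*Proof.* Each map $\langle Z_\alpha,\cdot\rangle$ is $B$-Lipschitz, and so is each cross-entropy loss $\ell_i$. This gives part 1. Part 2 follows from $\sum_cp_{(i,c)}=h(\ell_i)$, since $h$ is increasing and subadditive, and is linear for the exponential loss. Part 3 restates $F\ge\log(1+e^{-\mu})$ and $F\ge e^{-\mu}$, respectively. ∎

### A.2 Lemmas for the Mini-batch Algorithm

We track the buffer through its coefficients. We have $-nM_t=Zq_t$, where

$$q_{-1}=0,\qquad q_t=\beta_tq_{t-1}+m\varepsilon_t\,p(W_t)|_{I_t}. \tag{5}$$

Define

$$D(q)=\|Zq\|_*-\gamma\sum_\alpha q[\alpha],\qquad u_t[\alpha]=-\langle Z_\alpha,\Delta_t\rangle-\gamma.$$

**Lemma A.2.** *The function $D$ is positively homogeneous and $2B$-Lipschitz for $\|\cdot\|_1$, and $0\le D(q)\le B\|q\|_1$ for $q\ge0$. Moreover $\|u_t\|_\infty\le2B$ and $\langle u_t,q\rangle\le D(q)$ for all $q$, with equality when $q$ is a nonnegative multiple of $q_t$.*

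*Proof.* For $q\ge0$, pairing $Zq$ with a unit max-margin matrix gives $\|Zq\|_*\ge\gamma\|q\|_1$. The other size bounds follow from $\|Z_\alpha\|_*\le B$ and $0<\gamma\le B$. Finally, $\langle-Zq,\Delta_t\rangle\le\|Zq\|_*$, with equality at $q=q_t$ by the choice of $\Delta_t$. ∎

Let $Q_r=q_{rm-1}$ and $\pi_r=\prod_{t=rm}^{rm+m-1}\beta_t$. Then $Q_{r+1}=\pi_rQ_r+v_r$, where

$$v_r[(i,c)]=m\varepsilon_t\,p_{(i,c)}(W_t)\prod_{s=t+1}^{rm+m-1}\beta_s$$

and $t$ is the time in epoch $r$ at which sample $i$ is used.

In the next lemma and in Appendix B, we fix $r\ge r_0:=t_0/m$ and abbreviate

$$\eta=\eta_{rm},\quad\varepsilon=\varepsilon_{rm},\quad p=p(W_{rm}),\quad G=\|p\|_1,\quad\bar v=m\varepsilon p,$$

$$\chi=(m-1)\varepsilon,\qquad\xi=mB\eta+1/r.$$

Since $\rho_{rm}\ge0$ and $\gamma\le B$, we have $6\chi+25\xi\le1$. In particular $r\ge25$.

**Lemma A.3 (Contributions of Consecutive Epochs).** *For every order of the data,*

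$$(1-\chi-3\xi)\bar v\le v_r\le(1+3\xi)\bar v,$$

$$\big(1-(2m-1)\varepsilon-3\xi\big)\bar v\le\pi_rv_{r-1}\le(1+3\xi)\bar v.$$

*If $t$ is in epoch $r$ and $W$ is on the segment $[W_t,W_{t+1}]$, then $|\eta_tp(W)-\eta p|\le3\xi\eta p$.*

*Proof.* Let $t$ be in epoch $r-1$ or $r$, and let $W\in[W_t,W_{t+1}]$. By (2), the ratios $\eta_t/\eta$ and $\varepsilon_t/\varepsilon$ lie in $[1-\frac1r,\frac r{r-1}]$. Thus $\|W-W_{rm}\|\le\frac{25}{24}m\eta$. By Lemma A.1, the product of either ratio with $p_\alpha(W)/p[\alpha]$ lies between

$$1-\frac1r-3mB\eta\qquad\text{and}\qquad e^{25\xi/12}\le1+3\xi.$$

This proves the last claim and both upper bounds.

For the lower bounds, use $\prod_s\beta_s\ge1-\sum_s\varepsilon_s$. A coordinate of $v_r$ has at most $m-1$ factors $\beta_s$, all from epoch $r$, so $\sum_s\varepsilon_s\le\chi$. A coordinate of $\pi_rv_{r-1}$ has $m$ factors from epoch $r$ and at most $m-1$ from epoch $r-1$. In that case $\sum_s\varepsilon_s\le(2m-1)\varepsilon+\chi/(r-1)\le(2m-1)\varepsilon+1/r$. ∎

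## Appendix B. Proof in Section 4.1

**Construction of the Potential.** Let $\mathcal F_r$ be generated by the epochs before epoch $r$, and write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. For $j\in[m]$, let $A_{r,j}$ be the union of the first $j$ mini-batches of epoch $r$. This set is independent of $\mathcal F_r$, and its law $\nu_j$ does not depend on $r$.

For every epoch $r$ and every $A\subseteq[n]$, put

$$Y_{r+1}(A)=\pi_rQ_r+v_r|_A=Q_{r+1}-v_r|_{A^c}.$$

This vector is nonnegative. By (5), $Y_{r+1}(A_{r,j})$ is a nonnegative multiple of $q_{rm+j-1}$. Also,

$$Y_{r+1}(A)-\pi_rY_r(A)=v_r|_A+\pi_rv_{r-1}|_{A^c}. \tag{6}$$

Define the $\mathcal F_r$-measurable quantities

$$\Phi_r=\frac1m\sum_{j=1}^m\sum_A\nu_j(A)\,D(Y_r(A)),\qquad\omega_r=\frac{\eta_{rm}}{\varepsilon_{rm}},\qquad E_r=F(W_{rm})+\omega_r\Phi_r.$$

Here $\Phi_r\ge0$, and $\omega_r$ is nonincreasing. Finally, put

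$$\lambda_r=m\eta\rho_{rm}\ge0,\qquad U=m\eta G=\omega_r\|\bar v\|_1.$$

**Lemma B.1 (Descent Lemma).** *For $r\ge r_0$,*

$$\mathbb E_rE_{r+1}\le E_r-\lambda_rh(E_r)-4\xi BU.$$

*Conditionally on $\mathcal F_r$, the variable $E_{r+1}$ lies in an interval of length $4BU$.*

*Proof.* Write $u^j=u_{rm+j-1}$ and $A_j=A_{r,j}$.

**Step 1: the loss.** For every $t$,

$$F(W_{t+1})-F(W_t)=-\int_0^1\big\langle\eta_t\,p(W_t-z\eta_t\Delta_t),\,u_t+\gamma\mathbf 1\big\rangle\,dz,$$

and $\|u_t+\gamma\mathbf 1\|_\infty\le B$. Summing over the epoch and applying Lemma A.3 gives

$$F(W_{(r+1)m})-F(W_{rm})\le-\gamma U-\frac{\omega_r}m\sum_j\langle\bar v,u^j\rangle+3\xi BU. \tag{7}$$

The same identity bounds the absolute value of the left side by $(1+3\xi)BU$.

**Step 2: comparison with the preceding epoch.** Let $V_j=Y_{r+1}(A_j)-\pi_rY_r(A_j)$. Lemma A.2, with equality for the first term, gives

$$\langle V_j,u^j\rangle\ge D(Y_{r+1}(A_j))-\pi_rD(Y_r(A_j)).$$

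By (6) and Lemma A.3, the ratio $\|V_j-\bar v\|_1/\|\bar v\|_1$ is at most $(2m-1)\varepsilon+3\xi$ for $j<m$. For $j=m$ it is at most $\chi+3\xi$, because $A_m=[n]$. These $m$ bounds have average $2\chi+3\xi$. Hence

$$\frac1m\sum_j\langle\bar v,u^j\rangle\ge\frac1m\sum_j\big[D(Y_{r+1}(A_j))-\pi_rD(Y_r(A_j))\big]-B(4\chi+6\xi)\|\bar v\|_1. \tag{8}$$

**Step 3: averaging over the order.** The map $Y_r$ is $\mathcal F_r$-measurable, so

$$\mathbb E_r\,\frac1m\sum_jD(Y_r(A_j))=\Phi_r. \tag{9}$$

The map $Y_{r+1}$ depends on the order of epoch $r$. We therefore compare it with the $\mathcal F_r$-measurable map $Y^\circ(A)=\pi_rQ_r+(1-\chi/2)\bar v|_A$. Define $\Phi^\circ$ from $Y^\circ$ as $\Phi_r$ is defined from $Y_r$. By Lemmas A.2 and A.3, for every $A$ and every order,

$$|D(Y_{r+1}(A))-D(Y^\circ(A))|\le B(\chi+6\xi)\|\bar v\|_1.$$

The same bound then holds for $|\Phi_{r+1}-\Phi^\circ|$. Since $\mathbb E_r\frac1m\sum_jD(Y^\circ(A_j))=\Phi^\circ$, we get

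$$\mathbb E_r\,\frac1m\sum_jD(Y_{r+1}(A_j))\ge\mathbb E_r\Phi_{r+1}-B(2\chi+12\xi)\|\bar v\|_1. \tag{10}$$

**Step 4: the drift.** Combining (7)–(10) with $\omega_{r+1}\le\omega_r$ and $\Phi_{r+1}\ge0$ gives

$$\mathbb E_rE_{r+1}\le E_r-(\gamma-6B\chi-21B\xi)U-(1-\pi_r)\omega_r\Phi_r.$$

By the definition of $\rho_{rm}$, we have $(\gamma-6B\chi-21B\xi)U\ge\lambda_rG+4\xi BU$.

Let $\gamma'=\min\{\gamma,\varepsilon/\eta\}\le B$. By (2), the sum of the $\varepsilon_t$ over epoch $r$ is at least $x=(1-1/r)m\eta\gamma'$. Thus

$$1-\pi_r\ge1-e^{-x}\ge x-x^2/2\ge m\eta(\gamma'-B\xi)\ge\lambda_r.$$

The drift bound follows, because $G+\omega_r\Phi_r\ge h(F(W_{rm}))+\omega_r\Phi_r\ge h(E_r)$.

Finally, by Steps 1 and 3, $E_{r+1}$ differs from the $\mathcal F_r$-measurable number $F(W_{rm})+\omega_{r+1}\Phi^\circ$ by at most $(1+\chi+9\xi)BU\le2BU$. ∎

**Lemma B.2 (Loss Convergence).** *Let $\Lambda_r=\sum_{l=r_0}^{r-1}\lambda_l$. With probability at least $1-\delta$,*

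$$\Psi(E_r)\le K-\Gamma-1-\Lambda_r\qquad\text{for all }r\ge r_0.$$

*Proof.* Concavity gives $\Psi(E_{r+1})-\Psi(E_r)\le(E_{r+1}-E_r)/h(E_r)$. Put $x=BU/(Nh(E_r))$. Lemma A.1 gives $G\le Nh(E_r)$, so $x\le mB\eta\le\xi$.

Hoeffding's lemma states that $\mathbb Ee^{V}\le e^{\mathbb EV+l^2/8}$ for a variable $V$ in an interval of length $l$. With Lemma B.1 it yields

$$\mathbb E_r\exp\Big(\frac{\Psi(E_{r+1})-\Psi(E_r)+\lambda_r}N\Big)\le\exp(-4\xi x+2x^2)\le1.$$

So $\exp((\Psi(E_r)+\Lambda_r-\Psi(E_{r_0}))/N)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, with probability at least $1-\delta$,

$$\Psi(E_r)+\Lambda_r\le\Psi(E_{r_0})+N\log(1/\delta)\qquad\text{for all }r\ge r_0.$$

It remains to bound $E_{r_0}$. We have $0\le Y_{r_0}(A)\le Q_{r_0}$, and $\omega_{r_0}\varepsilon_t\le\eta_t$ for $t<t_0$. Hence (5) gives

$$\omega_{r_0}\Phi_{r_0}\le B\sum_{t<t_0}m\eta_t\sum_{i\in I_t}h(\ell_i(W_t))\le n\Gamma\max_{i,\;t<t_0}h(\ell_i(W_t)).$$

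Also $|\langle Z_\alpha,W_t\rangle|\le\Gamma$ for $t\le t_0$. For cross-entropy, $h\le1$ and $\ell_i\le\log k+\Gamma$, so $\Psi(E_{r_0})\le E_{r_0}\le n(\log k+2\Gamma)$. For the exponential loss, $E_{r_0}\le nke^\Gamma(1+\Gamma)$, so $\Psi(E_{r_0})\le\log(nk)+2\Gamma$. In both cases $\Psi(E_{r_0})+N\log(1/\delta)\le K-\Gamma-1$. ∎

**Proof of Theorem 4.1.** Work on the event of Lemma B.2, and let $rm\le t<(r+1)m$ with $r\ge r_0$. The function $\mu$ is $B$-Lipschitz, and $mB\eta_{t_0}\le1/25$. Lemma A.1 and $F(W_{rm})\le E_r$ therefore give

$$\mu(W_t)\ge-\Psi(E_r)-\tfrac1{25}\ge\Lambda_r-K+\Gamma+\tfrac{24}{25}.$$

For $s\ge t_0$ the sequence $\rho_s$ is nondecreasing with values in $[0,\gamma]$, and $\eta_s$ is nonincreasing. Thus

$$\sum_{s=t_0}^{t-1}\eta_s\rho_s\le\sum_{l=r_0}^{r-1}m\eta_{lm}\rho_{(l+1)m}+m\eta_{rm}\gamma\le\Lambda_r+2m\eta_{t_0}\gamma\le\Lambda_r+\tfrac2{25}.$$

Since $\Gamma\ge\gamma(\|W_0\|+S_{t_0})$, these two bounds prove (3). The normalized bound follows from $\|W_t\|\le\|W_0\|+S_t$. Finally, $X_t/S_t\to\gamma-\rho_\infty$ for each $\delta$, which proves (4). ∎

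**Proof of Corollary 4.2.** Write $\varepsilon=1-\beta$. We have $\rho_t\ge0$ as soon as

$$25Bm\Big(B\eta_t+\frac1t\Big)\le\min\Big\{\rho,\frac{\varepsilon}{2\eta_t}\Big\}\qquad\text{and}\qquad12Bm\eta_t\le1.$$

Because $1/t\le\eta_t/c$, both conditions hold when $t^a$ exceeds a constant multiple of $\Xi$. We may thus take $t_0=\mathcal O(\Xi^{1/a})$. Then $K=\mathcal O(n\Xi^{1/a-1})$ for $a<1$, and $K=\mathcal O(n\log\Xi)$ for $a=1$. Moreover,

$$X_t\le(\gamma-\rho)S_t+K+\sum_s\max\{\gamma\eta_s-\varepsilon,0\}+\mathcal O\Big(m\sum_{s<t}\eta_s^2\Big).$$

The first sum has nonzero terms only for $s=\mathcal O(\varepsilon^{-1/a})$. It is $\mathcal O(\varepsilon^{1-1/a})$ for $a<1$, and $\mathcal O(\log\Xi)$ for $a=1$. Estimating $\sum_s\eta_s^2$ and $S_t$ by integrals, and using $m\le n$, gives the four cases. ∎

## Appendix C. Proof in Section 4.2

**Proof of Theorem 4.3.** In (i), the hypotheses imply $\eta_t\to0$ and $\rho_\infty=\gamma$. The claim follows from (4) and $\bar\mu\le\gamma$.

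In (ii), Assumption 3.3 holds and $\varepsilon_t/\eta_t=B\ge\gamma$. Since $m\varepsilon_t\le\sqrt{m/t}$,

$$\gamma-\rho_t\le56B\sqrt{m/t}\qquad(t\ge m).$$

Take $t_0=m\lceil(56B/\gamma)^2\rceil$. For $t\ge m$ we have $\sqrt{T/2}\le BS_t\le2\sqrt T$. Hence $\Gamma=\mathcal O(B/\gamma)$ and $K=\mathcal O(K')$. Also

$$\sum_{s=t_0}^{t-1}\eta_s(\gamma-\rho_s)\le56\sum_{s=t_0}^{t-1}\frac1s\le56(1+\log T).$$

Thus $X_t/S_t\le CB(K'+\log T)/\sqrt T$ for $t\ge t_0$. If $C$ is large enough, the right side can be less than $\gamma$ only when $t\ge t_0$. Theorem 4.1 completes the proof. ∎

## Appendix D. Proof in Section 4.3

We first show that, with fixed momentum, the buffer weights of two samples cannot stay balanced.

**Lemma D.1 (Persistent Imbalance).** *Assume the setting of Theorem 4.4, and write $\varepsilon=1-\beta$.*

*(i) There is $c_1>0$ such that $c_1\le q_t[\alpha]/p_\alpha(W_t)\le4m\varepsilon/\theta$ for all $\alpha$ and all large $t$.*

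*(ii) Let $\alpha,\alpha'\in\mathcal J$ belong to different samples, and for $t\ge m$ put*

$$\zeta_t=\frac{|q_t[\alpha]-q_t[\alpha']|}{q_t[\alpha]+q_t[\alpha']}.$$

*Then, almost surely,*

$$\liminf_t\frac1{S_t}\sum_{m\le s<t}\eta_s\mathbf 1\{\zeta_s\ge\theta/17\}\ge\frac1{24}.$$

*Proof.* (i) Each sample was used within the last $2m$ steps. So (5) and Lemma A.1 give the lower bound with $c_1=m\varepsilon\beta^{2m}e^{-4Bm\eta_0}$.

Since $\eta_t$ is nonincreasing, $S_t-S_s\le(t-s)S_t/t$ for $s\le t$. Put $\tilde\beta_t=\beta e^{2BS_t/t}$, which tends to $\beta$. Then $\beta^{t-s}p_\alpha(W_s)\le\tilde\beta_t^{\,t-s}p_\alpha(W_t)$. Each sample is used once per epoch, so for large $t$,

$$\frac{q_t[\alpha]}{m\varepsilon\,p_\alpha(W_t)}\le1+\sum_{l\ge0}\tilde\beta_t^{\,lm}\longrightarrow1+\frac1{1-\beta^m}<\frac2{1-\beta^m}\le\frac4\theta.$$

The last step uses $1-\beta^m\ge1-e^{-\theta}\ge\theta/2$.

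(ii) Let $\tau_t=\log(q_t[\alpha]/q_t[\alpha'])$, so that $\zeta_t=\tanh(|\tau_t|/2)$. The value $\tau_t$ does not change at a step that uses neither sample.

Suppose that in a late epoch $r$ the samples of $\alpha$ and $\alpha'$ are in mini-batches number $j$ and $j'$, with $j<j'$. At time $t=rm+j-1$, part (i) gives

$$\beta q_{t-1}[\alpha]=q_t[\alpha]-m\varepsilon p_\alpha(W_t)\le(1-\theta/4)q_t[\alpha].$$

Hence $\tau_t-\tau_{t-1}\ge\theta/4$, and one of $\zeta_{t-1},\zeta_t$ is at least $\tanh(\theta/16)\ge\theta/17$. The first value is held at the $j$ times $rm-1,\dots,t-1$. The second is held at the $j'-j$ times $t,\dots,rm+j'-2$. So the window $[rm-1,rm+m-2]$ contains at least $H_r=\min\{j,j'-j\}$ times $s$ with $\zeta_s\ge\theta/17$. Set $H_r=0$ if $j\ge j'$.

These windows are disjoint, and the $H_r$ are i.i.d. Each pair $j<j'$ has probability $b^2/(n(n-1))\ge m^{-2}$. Therefore

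$$\mathbb EH_r\ge\frac1{m^2}\sum_{x,y\ge1,\ x+y\le m}\frac{xy}m=\frac1{m^3}\binom{m+2}4\ge\frac m{24}.$$

By the strong law of large numbers, the times with $\zeta_s\ge\theta/17$ have lower density at least $1/24$. Summation by parts transfers this bound to the nonincreasing, nonsummable weights $\eta_s$. ∎

In the two-class examples we identify $\mathcal J$ with $[n]$ and specify vectors $\tilde x_i$. Sample 1 has label 2 and feature $-\tilde x_1$. Every other sample has label 1 and feature $\tilde x_i$. Then $Z_i=(e_1-e_2)\tilde x_i^\top$ for all $i$.

**Proof of Theorem 4.4(i).** Let $\sigma=\min\{\theta,\gamma\}/20$ and $g=\gamma/2-2\sigma\in(0,1)$. Take

$$\tilde x_1=(g,\sigma+1,\sigma-1),\qquad\tilde x_2=(g,\sigma-1,\sigma+1),\qquad\tilde x_i=(\gamma/2,0,0)\quad(i\ge3).$$

The matrix $\bar Z=(Z_1+Z_2)/2$ has dual norm $2(g+2\sigma)=\gamma$, and $(e_1-e_2)(1,1,1)$ has margin $\gamma$. So the maximum margin is $\gamma$.

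The first column of $Zq_t$ is always a positive multiple of $e_1-e_2$, which gives $\|W_t\|=S_t$. The other two columns are $e_1-e_2$ multiplied by

$$\sigma(q_t[1]+q_t[2])\pm(q_t[1]-q_t[2]).$$

Apply Lemma D.1 to samples 1 and 2. When $\zeta_t\ge\theta/17>\sigma$, these two numbers have opposite signs, and $\langle\bar Z,-\Delta_t\rangle=2g=\gamma-4\sigma$. At all other times $\langle\bar Z,-\Delta_t\rangle\le\gamma$. Since $\mu(W_t)\le\langle\bar Z,W_t\rangle$, we obtain $\limsup_t\bar\mu(W_t)\le\gamma-\sigma/6$. ∎

**Proof of Theorem 4.4(ii).** In this example the noise slows the component of $W_t$ that determines the margin more than a second component, which bounds the norm from below.

**Step 1: the data.** Let $k=d=3$, $\sigma=\gamma/\sqrt2$ and $f=(0,1,1)/\sqrt2$. Take

$$(x_1,y_1)=((\sigma,-1,0),1),\qquad(x_2,y_2)=((-\sigma,-1,0),2),\qquad(x_i,y_i)=(f/4,3)\quad(i\ge3).$$

With the orthonormal vectors $\mathbf a=(1,-1,0)/\sqrt2$ and $\mathbf a'=(-1,-1,2)/\sqrt6$, we have

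$$e_1-e_2=\sqrt2\,\mathbf a,\qquad e_3-e_1=\sqrt{\tfrac32}\,\mathbf a'-\tfrac1{\sqrt2}\,\mathbf a,\qquad e_3-e_2=\sqrt{\tfrac32}\,\mathbf a'+\tfrac1{\sqrt2}\,\mathbf a. \tag{11}$$

Then $(Z_{(1,2)}+Z_{(2,1)})/2=\gamma\,\mathbf ae_1^\top$. The matrix $\mathbf ae_1^\top+\mathbf a'f^\top$ has spectral norm one and margin $\gamma$. So the maximum margin is $\gamma$. We may take $B=3/2$.

Write

$$Zq_t=\mathbf ag_t^\top+\mathbf a'g_t'^\top,\qquad-\Delta_t=\mathbf az_t^\top+\mathbf a'z_t'^\top,\qquad W_t/S_t=\mathbf aw_t^\top+\mathbf a'w_t'^\top.$$

Below, an average means an average over $s<t$ with weights $\eta_s/S_t$. Thus $w_t$ and $w_t'$ are the averages of $z_s$ and $z_s'$, and

$$\mu(W_t)\le\gamma S_t\,w_t[1],\qquad\|W_t\|\ge S_t\langle w_t',f\rangle. \tag{12}$$

For $t\ge m$ all coordinates of $q_t$ are positive. In the basis $x_1,x_2,x_3$, the first two coefficients of $g_t$ have signs $(+,-)$, and the coefficients of $g_t'$ have signs $(-,-,+)$. So $Zq_t$ has rank two. By the polar decomposition, $z_t$ and $z_t'$ are orthonormal, and

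$$g_t=P_{11}z_t+P_{12}z_t',\qquad g_t'=P_{12}z_t+P_{22}z_t'$$

for a positive definite matrix $P$ depending on $t$. With $\hat g_t'=g_t'/\|g_t'\|_2$, it follows that

$$\langle z_t',\hat g_t'\rangle=\sqrt{1-\langle z_t,\hat g_t'\rangle^2},\qquad\|g_t-P_{11}z_t\|_2\le\|g_t'\|_2. \tag{13}$$

**Step 2: locating the iterates.** By (4), almost surely $\liminf_t\mu(W_t)/S_t\ge\gamma-9\theta>0$. By (12), $\liminf_tw_t[1]\ge1-9\cdot10^{-5}$. We have $\|z_s-e_1\|_2^2\le2(1-z_s[1])$. Jensen's inequality then shows that the average of $\|z_s-e_1\|_2$ is eventually at most $0.02$.

The unit vector $\hat g_s'$ lies in the cone generated by $(\pm\sigma,1,0)$ and $f$. Hence $|\hat g_s'[1]|\le\sigma\le0.01$ and $0\le\hat g_s'[3]\le\hat g_s'[2]$. It follows that $\hat g_s'[2]\ge0.7$ and $\langle\hat g_s',f\rangle\ge0.7$. By (13),

$$\|z_s'-\hat g_s'\|_2\le\sqrt2\,|\langle z_s,\hat g_s'\rangle|\le\sqrt2\,(\sigma+\|z_s-e_1\|_2).$$

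Averaging, we find that for all large $t$,

$$\|w_t-e_1\|_2\le0.02,\qquad w_t'[2]\ge0.65,\qquad0.65\le\langle w_t',f\rangle\le1.$$

We also have $\|w_t\|_2,\|w_t'\|_2\le1$. Substituting in (11) gives

$$\frac{\langle Z_\alpha,W_t\rangle}{S_t}\in\begin{cases}(0,\,0.05]&\text{for }\alpha=(1,2),(2,1),\\ [0.19,\,0.32]&\text{for }\alpha=(i,1),(i,2)\text{ with }i\ge3,\\ [0.7,\,\infty)&\text{for }\alpha=(1,3),(2,3).\end{cases}$$

**Step 3: the limiting updates.** All margins are now positive, so $p_\alpha(W_t)$ is within a factor $3$ of $e^{-\langle Z_\alpha,W_t\rangle}$. By Lemma D.1(i), $q_t[\alpha']/q_t[\alpha]\to0$ whenever $\alpha'$ is in a later line of the last display than $\alpha$.

Define $\zeta_t$ from the pairs $(1,2)$ and $(2,1)$. Then

$$\hat g_t'\to f,\qquad\frac{g_t}{\sqrt2\,(q_t[(1,2)]+q_t[(2,1)])}=(\sigma,\pm\zeta_t,0)+o(1),\qquad\frac{\|g_t'\|_2}{\|g_t\|_2}\to0.$$

Put $\phi_t=\zeta_t^2/(\sigma^2+\zeta_t^2)$. By (13), $z_t=g_t/\|g_t\|_2+o(1)$, and therefore

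$$z_t[1]=\sqrt{1-\phi_t}+o(1),\qquad\langle z_t',f\rangle=\sqrt{1-\phi_t/2}+o(1).$$

So $\langle z_t',f\rangle-z_t[1]\ge\phi_t/4-o(1)$. When $\zeta_t\ge\theta/17$, we have $\phi_t\ge\theta^2/(290\sigma^2)=\theta^2/(145\gamma^2)$, because $\theta\le\sigma$. Lemma D.1(ii) now yields

$$\liminf_t\big(\langle w_t',f\rangle-w_t[1]\big)\ge\frac{\theta^2}{4\cdot145\cdot24\,\gamma^2}\ge\frac{\theta^2}{14000\,\gamma^2}.$$

Finally, by (12) and $0<\langle w_t',f\rangle\le1$, for large $t$,

$$\bar\mu(W_t)\le\gamma\,\frac{w_t[1]}{\langle w_t',f\rangle}\le\gamma-\gamma\big(\langle w_t',f\rangle-w_t[1]\big).$$

This proves the claim. ∎

**Proof of Proposition 4.5.** Take $\tilde x_1=\frac14(\gamma+\mu_0,\gamma-\mu_0)$ and $\tilde x_i=(2,-1)$ for $i\ge2$. Then $\|Z_1\|_*=\gamma$, and $(e_1-e_2)(1,1)$ has margin $\gamma$. So the maximum margin is $\gamma$. The unit matrix $V=(e_1-e_2)(1,-1)$ has margin $\langle Z_1,V\rangle=\mu_0$.

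Let $\Pi_s=\prod_{l=1}^s\beta_l$, and choose $\kappa$ with $\limsup_t\varepsilon_t/\eta_t<\kappa<\mu_0$. Since $\varepsilon_t\to0$, we have $\log(1/\beta_t)\le\kappa\eta_t$ for large $t$. Thus $1/\Pi_s=\mathcal O(e^{\kappa S_s})$ and $\varepsilon_s=\mathcal O(\eta_s)$. Comparison with $\int_0^\infty e^{-(\mu_0-\kappa)x}\,dx$ gives

$$\Sigma:=\sum_{s\ge0}\frac{\varepsilon_s}{\Pi_s}e^{-\mu_0S_s}<\infty.$$

Take any $b$ with $\varepsilon_0(b-1)/2>\Sigma$. We show by induction that $W_t=S_tV$. Suppose this holds up to time $t$. We have

$$-\frac{bM_t}{\Pi_t}=(e_1-e_2)\sum_{s\le t}\frac{\varepsilon_s}{\Pi_s}\sum_{i\in I_s}p_i(W_s)\tilde x_i^\top.$$

The first coordinate of the sum is positive. Only sample 1 contributes positively to the second coordinate. Since $p_1(W_s)\le e^{-\mu_0S_s}$ and $p_i(0)\ge1/2$, that coordinate is at most $\Sigma-\varepsilon_0(b-1)/2<0$. Hence $-\Delta_t=V$, which completes the induction. ∎

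**Proof of Corollary 4.6.** In the two stated cases, Assumption 3.3 holds and Theorem 4.3(i) applies. If $a'=0$, Theorem 4.4(i) gives a counterexample. If $a'>a$, or if $a'=a$ and $c'<\gamma c$, Proposition 4.5 gives one. ∎
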